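# Time-Varying Bayesian Optimization is Hardest at Two Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-varying Bayesian optimization, a learner uses noisy evaluations to follow the maximizer of a drifting Gaussian process. The regret grows linearly with the horizon, so the quantity of interest is how fast the regret per round vanishes as the drift slows. For the Markov model with drift rate $\varepsilon$ and a squared exponential kernel, Bogunovic, Scarlett and Cevher placed it between $\varepsilon$ and $\varepsilon^{1/6}$. We show that the correct exponent is $1/3$. More generally, we determine the optimal exponent in every dimension $d\ge2$, for every Matérn or squared exponential kernel in space and every Matérn kernel of smoothness at least $1/2$ in time. One simple policy attains all of these rates. The exponent does not depend on $d$, and it is not monotone in the spatial smoothness $\nu$: it equals $1/2$ for $\nu\le1$ and is smallest at $\nu=2$. Our main tool is an anti-concentration bound on the number of places where a Gaussian process can attain its maximum after a small drift.

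## 1 Introduction

Bayesian optimization is usually studied for a fixed objective. The objective is drawn once from a Gaussian process, every observation stays relevant, and the average regret tends to zero (Srinivas et al., 2010). In applications such as sensor selection and controller tuning, the objective changes while it is being optimized. Observations then go stale, and the learner must keep exploring at a positive cost per round.

The standard model of this situation is due to Bogunovic et al. (2016). The objective evolves as
$$f_{t+1}=\sqrt{1-\varepsilon}\,f_t+\sqrt\varepsilon\,g_{t+1},\tag{1}$$
where $f_1,g_2,g_3,\dots$ are independent draws from one Gaussian process. For the squared exponential kernel, they proved a lower bound of order $\varepsilon$ on the regret per round and an upper bound of $\widetilde O(\varepsilon^{1/6})$. Their upper bound for Matérn kernels requires $\nu>2$ and deteriorates with the dimension. Sharper estimates of the maximal information gain $\gamma_T$ can improve the exponent only to $1/4$. Indeed, querying a single point repeatedly already gains information at a rate of order $\sqrt\varepsilon$, so $\sqrt{T\gamma_T}\gtrsim T\varepsilon^{1/4}$.

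The model (1) is one member of the family of priors whose covariance is a product of a spatial kernel, of smoothness $\nu$, and a temporal kernel, of smoothness $\mu$. It corresponds to $\mu=1/2$, and smoother temporal kernels are also used in practice (Nyikosa et al., 2018; Bardou et al., 2024). Let $N$ be the number of rounds over which the objective decorrelates, so that $N\asymp1/\varepsilon$ in (1). What is the optimal regret per round, and how does it depend on the two kernels? We show that for $d\ge2$ it is $N^{-\theta+o(1)}$, where
$$\frac1\theta=2+\frac{\alpha-1}{\alpha m},\qquad \alpha=\min\{2,\max\{1,\nu\}\},\qquad m=\min\{\mu,\max\{1,\nu-1\}\}.\tag{2}$$

Our contributions are as follows. Table 1 lists the exponents for common kernels.

- In Section 3 we count the points that can become near-optimal under a small drift (Proposition 2). In expectation they occupy few cells at the relevant scale, and they rarely occupy two distant cells.
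- In Section 4 we show that alternating between the posterior leader and its strongest challenger has regret $\widetilde O(N^{-\theta})$ per round in every dimension (Theorem 3).
- In Section 5 we show that no policy achieves a better exponent when $d\ge2$ (Theorem 4). For the model (1), this closes the gap left by Bogunovic et al. (2016), in every dimension, for all the kernels covered by their upper bounds (Corollary 5).

| | $\nu\le1$ | $\nu=3/2$ | $\nu=2$ | $\nu=5/2$ | squared exponential |
|---|---|---|---|---|---|
| $\mu=1/2$, model (1) | 1/2 | 3/8 | 1/3 | 1/3 | 1/3 |
| $\mu=3/2$ | 1/2 | 3/7 | 2/5 | 3/7 | 3/7 |
| $\mu=5/2$ | 1/2 | 3/7 | 2/5 | 3/7 | 5/11 |

*Table 1: The optimal exponent $\theta$ for $d\ge2$. A larger exponent means smaller regret.*

Appendix A contains a fuller account of earlier work.

## 2 Problem Setup and Notation

We first fix notation and then define the model.

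**Notation.** Constants may depend on the dimension, the two kernels and the noise level, but not on $N$ or $T$. We assume throughout that $N$ is larger than such a constant, and we put $\beta=\log N$. We write $A\lesssim B$ for $A\le CB$ and $A\lessapprox B$ for $A\le C\beta^CB$. A probability is *negligible* if it is smaller than every power of $1/N$. We set $\kappa=\min\{\nu,1\}$ and $\bar\mu=\min\{\mu,1\}$. For each $r>0$ we fix a partition of $\mathbb R^d$ into congruent cubes of diameter $r$, called *$r$-cells*.

### 2.1 The prior

For $0<\nu<\infty$, the Matérn kernel of smoothness $\nu$ on $\mathbb R^d$ is the stationary kernel $k$ with $k(0)=1$ and spectral density $S(\omega)\propto(c+|\omega|^2)^{-\nu-d/2}$. The constant $c>0$ sets the length scale. We use $\nu=\infty$ for the squared exponential kernel.

Let $q$ be a Matérn kernel on $\mathbb R$ of smoothness $\mu\in[1/2,\infty)$. Let $F$ be the continuous centered Gaussian process on $\mathbb R^d\times\mathbb R$ with
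$$\mathbb E\,F(x,s)F(x',s')=k(x-x')\,q(s-s').$$
The objective in round $t$ is $f_t=F(\cdot,t/N)$. Taking $q(s)=e^{-|s|}$ and $e^{-2/N}=1-\varepsilon$ gives (1).

### 2.2 Bayesian regret

Let $\mathcal X=[0,1]^d$. In round $t$ the learner, who knows the prior, chooses $x_t\in\mathcal X$ and observes $y_t=f_t(x_t)+\lambda\xi_t$. Here $\lambda>0$ and the $\xi_t$ are independent standard normal variables. Define
$$\Delta_t(x)=\max_{\mathcal X}f_t-f_t(x),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Delta_t(x_t),\qquad \mathcal V_T=\inf\mathbb E[\mathrm{Reg}_T],$$
where the infimum is over all randomized policies. The exponent in (2) always satisfies $1/3\le\theta\le1/2$.

## 3 Counting Near-Maximizers

Over a short time, the difference $f_t(x)-f_t(a)$ changes by a small multiple of $|x-a|^\kappa$. A point that will soon be near-optimal therefore satisfies the following condition now.

**Definition 1.** Let $G\subset\mathcal X$ be compact. A point $a\in G$ is a *$(w,\ell)$-candidate* for $f$ if
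$$f(x)\le f(a)+w\big(1+(|x-a|/\ell)^\kappa\big)\qquad\text{for all }x\in G.$$

Every point within $w$ of the maximum is a candidate. A candidate may also be far from optimal, provided that the better points are distant. Even so, there are few candidates.

**Proposition 2.** *Let $f$ be a centered Gaussian process with kernel $k$. Let $G\subset\mathcal X$ have size polynomial in $N$, and let $w\ge1/N$.*

*Suppose that $\nu\le2$. Put $R=(\beta^3w)^{1/\nu}$ and let $\ell\ge R$.*

*(a) The expected number of $R$-cells containing a $(w,\ell)$-candidate is $O(1)$. This also holds for $G=\mathcal X$.*

*(b) The expected number of $R$-cells containing a $(w,\ell)$-candidate that has another one at a distance in $(\ell/2,\ell]$ is $\lessapprox w/\ell^\nu$.*

*Suppose instead that $\nu>2$.*

*(c) For $R\ge1/N$, the expected number of $R$-cells containing an $(R^2,R)$-candidate is $\lessapprox1$.*

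*(d) The probability that two points of $G$ more than $L/2$ apart are both within $w$ of $\max_Gf$ is $\lessapprox w/L^2$.*

Part (d) is, up to logarithms, the Gaussian anti-concentration bound of Block et al. (2022). Like them, we prove it by shifting the process along a section of its covariance. For (a) and (b) we shift by sums of bumps at many scales. The shift turns a given candidate into the maximizer while changing probabilities by only a constant factor, and the maximizer can be in only one place. The proof is in Appendix C.

## 4 Leaders, Challengers and the Upper Bound

Let $G\subset\mathcal X$ be a grid of size polynomial in $N$ that comes within $N^{-3/\kappa}$ of every point of $\mathcal X$. Before round $t$, let $\widehat f_t$ be the posterior mean of $f_t$, and let $\sigma_t(a,b)$ be the posterior standard deviation of $f_t(a)-f_t(b)$. For odd $t$, the policy computes
$$a_t\in\arg\max_{a\in G}\widehat f_t(a),\qquad b_t\in\arg\max_{b\in G}\big\{\widehat f_t(b)+2\beta\,\sigma_t(a_t,b)\big\},\tag{3}$$
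and plays $x_t=a_t$ and $x_{t+1}=b_t$. Rules of this kind are familiar from best-arm identification (Kalyanakrishnan et al., 2012; Xu et al., 2018).

**Theorem 3.** *Let $d\ge1$, $\nu\in(0,\infty]$ and $\mu\in[1/2,\infty)$. For all $T\ge N$, the policy (3) satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le C\,T\,N^{-\theta}(\log N)^C.$$

We prove Theorem 3 in Appendix D by sorting the rounds according to the distance $L$ between the two points and the uncertainty $w$ about their difference. Such a round costs $O(w)$. Rounds with small $w$ and large $L$ are rare, because they require a near tie between distant points. The remaining rounds are informative. In a window of time over which the difference is predictable to accuracy $w$, there can be only about $w^{-2}$ of them for each cell in play. Proposition 2 bounds both the frequency of ties and the number of cells in play, which is why $d$ does not enter the exponent.

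## 5 Lower Bounds

We now show that the exponent in Theorem 3 cannot be improved.

**Theorem 4.** *Let $d\ge2$, $\nu\in(0,\infty]$ and $\mu\in[1/2,\infty)$. For every $\eta>0$, all sufficiently large $N$ and all $T\ge3N$,*
$$\mathcal V_T\ge T\,N^{-\theta-\eta}.$$
*The same holds for $d=1$ if $\nu\le1$, or if $\nu>2$ and $\mu\le\nu-1$.*

Taking $\mu=1/2$ gives the answer for the Markov model.

**Corollary 5.** *In the model (1) with $d\ge2$, as $\varepsilon\to0$ and uniformly over $T\ge6/\varepsilon$,*
$$\frac{\mathcal V_T}{T}=\begin{cases}\varepsilon^{1/2+o(1)}&\nu\le1,\\ \varepsilon^{\nu/(4\nu-2)+o(1)}&1<\nu\le2,\\ \varepsilon^{1/3+o(1)}&2<\nu\le\infty.\end{cases}$$
*The first and third lines also hold for $d=1$.*

The proof is in Appendix E. Informally, consider a learner who aims for regret $w$ per round.

When $\nu\le2$, the learner must resolve the fine structure of the objective at scale $r=w^{1/\nu}$, which takes $w^{-2}$ samples for each $r$-cell. For $\nu\le1$ the peak is sharp enough to hold the maximizer in place, and the only requirement is $w^{-2}\lesssim N$. For $\nu>1$ the maximizer moves to a new cell whenever the local slope changes by $w/r$. In two or more dimensions it seldom returns, so it visits about $(r/w)^{1/m}$ cells in $N$ rounds. The requirement $(r/w)^{1/m}w^{-2}\lesssim N$ gives (2).

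When $\nu>2$, the learner must know the gradient to accuracy $\sqrt w$ while sampling within $\sqrt w$ of the maximizer. This again takes $w^{-2}$ samples. The estimate expires after $Nw^{1/(2m)}$ rounds, either because the objective has changed or because the maximizer has entered unexplored territory.

We do not claim optimality for the remaining one-dimensional cases. Our constants, including the power of the logarithm, depend on $d$.

## Appendix A: Related Work

**Fixed objectives.** The log-determinant argument in Lemma 8 is due to Srinivas et al. (2010). Scarlett (2018) proved nearly matching bounds of order $\sqrt T$ for smooth priors on an interval, and Wang et al. (2022) did so for Brownian motion. Our lower bound for $\nu>2$ uses the same conflict as Scarlett's between learning a slope and staying near the maximizer. Janz et al. (2020) bounded the information gain cell by cell. Iwazaki (2025) and Takeno and Iwazaki (2026) localized it near the maximizer to obtain $\widetilde O(\sqrt T)$ regret with high probability for smooth priors.

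**Drifting objectives.** Bardou and Thiran (2025) relate the possibility of sublinear regret to the spectrum of the temporal kernel. Slivkins and Upfal (2008) study finitely many arms with Brownian rewards, where the rarity of near ties also governs the steady-state regret. Keskin and Zeevi (2017) obtain a cube-root rate for pricing with a drifting linear demand curve, a parametric counterpart of the last line of Corollary 5. Kernel bandits with an adversarial variation budget form a different model, with exponents that depend on the dimension for Matérn kernels (Iwazaki and Takeno, 2025).

**Maximizers of Gaussian processes.** Shifting along the covariance goes back at least to the proof by Kim and Pollard (1990) that the maximizer is unique. Block et al. (2022) proved a quantitative version in order to analyze Follow the Perturbed Leader. Grill et al. (2018) bounded the expected number of near-optimal grid points of a Brownian motion. Proposition 2(a) is an analogue for Matérn fields that also allows for drift.

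## Appendix B: Gaussian Preliminaries

We use the Cameron–Martin formula, the support theorem, Dudley's entropy bound and the Borell–TIS inequality; see Bogachev (1998) and Adler and Taylor (2007). The support theorem says that a centered Gaussian measure on a separable Banach space gives positive mass to every neighborhood of every point in the closure of its reproducing kernel Hilbert space (RKHS). Below, $f$ is a centered Gaussian process with kernel $k$, and $H$ is its RKHS.

**Posteriors.** Under any policy, the conditional law of $F$ given the data is Gaussian, with the covariance it would have if the actions had been fixed in advance. Let $Y$ be a finite linear combination of values of $F$, and let $Y(h)$ be the same combination of values of $h$. For every nonzero $h$ in the RKHS of $F$,
$$\operatorname{Var}(Y\mid\text{data})\ge\frac{Y(h)^2}{\|h\|^2+\lambda^{-2}\sum_th(x_t,t/N)^2}.\tag{4}$$

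**Norms.** For $\nu<\infty$, $H$ is the Sobolev space of order $\nu+d/2$. Hence, if $\psi$ is smooth and supported in a fixed ball,
$$\|\psi((\cdot-c)/r)\|_H\lesssim r^{-\nu}\qquad(r\lesssim1),\tag{5}$$
with a constant that depends on finitely many derivatives of $\psi$. The RKHS of $F$ is the space of $H$-valued functions of time with Sobolev order $\mu+1/2$. So (5) also holds for rescaling in time, with exponent $\mu$.

We fix a smooth $\varphi$ with values in $[0,1]$ that equals $1$ on the unit ball and vanishes for $|x|\ge2$. We put $\varphi_{c,r}=\varphi((\cdot-c)/r)$.

**Increments.** The following estimates come from integrating against the spectral density.

- The standard deviation of $f(x)-f(x')$ is $\lesssim|x-x'|^\kappa\sqrt{\log(2+1/|x-x'|)}$. The same holds in time with $\bar\mu$ in place of $\kappa$. For a mixed space-time increment of $F$, the two bounds multiply.
- If $\nu>1$, then $1-k(x)\asymp|x|^2$ on bounded sets.
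- For $|s|\le1$, we have $1-q(s)^2\gtrsim|s|^{2\bar\mu}$.

**Suprema.** Consider a centered Gaussian field on a bounded Euclidean set, with standard deviation at most $\sigma$, where $\sigma\ge N^{-C}$. If its canonical metric is Hölder with a constant polynomial in $N$, then Dudley's bound and Borell–TIS show that it is uniformly at most $\beta\sigma$, except with negligible probability.

For example, let $\nu\le2$ and $N^{-C}\le r\le1$. A second difference with steps of length at most $r$ has variance $\lesssim\int\min\{1,r|\omega|\}^4S\lesssim\beta r^{2\nu}$, and the factor $\beta$ is needed only for $\nu=2$. So, except with negligible probability,
$$|f(x+v+v')-f(x+v)-f(x+v')+f(x)|\le\beta^2r^\nu\quad\text{for all }x\in\mathcal X,\ |v|,|v'|\le r.\tag{6}$$

**Lemma 6.** *Let $E_i$ be polynomially many measurable sets of functions, and let $\|h_i\|_H\le1/\beta$. If no function lies in more than $B\ge1$ of the sets $E_i+h_i$, then $\sum_i\mathbb P(f\in E_i)\le6B$.*

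*Proof.* By the Cameron–Martin formula,
$$\mathbb P(f\in E_i+h_i)=\mathbb E\big[\mathbf 1\{f\in E_i\}\,e^{-Z_i-\|h_i\|_H^2/2}\big]$$
for a centered normal variable $Z_i$ of variance $\|h_i\|_H^2$. Since $\mathbb P(Z_i>1)\le e^{-\beta^2/2}$,
$$\mathbb P(f\in E_i)\le e^{3/2}\,\mathbb P(f\in E_i+h_i)+e^{-\beta^2/2}.$$
Summing over $i$ proves the claim. ∎

We identify $f(x)$ isometrically with the function $\Phi(x):\omega\mapsto e^{i\omega\cdot x}$ in $L^2(S)$. Likewise, we identify $F(x,s)$ with $\Phi(x)\otimes\Psi(s)$, where $\Psi$ is the corresponding map for $q$.

**Lemma 7.** *Let $\nu<\infty$, $r\le1$ and $c\in\mathbb R^d$. There is a subspace $V$ of dimension $O(1)$ such that, for all $x,x'$ within $2r$ of $c$,*
$$\operatorname{dist}(\Phi(x),V)\lesssim r^\nu,\qquad\text{and, if }\nu>1,\qquad\operatorname{dist}(\Phi(x)-\Phi(x'),V)\lesssim r^{\nu-1}|x-x'|.$$
*For the squared exponential kernel, this holds with any finite $\nu$. The first bound also holds for $\Psi$, with $\mu$ in place of $\nu$.*

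*Proof.* Let $p=\lceil\nu\rceil$ and
$$P_x(\omega)=\mathbf 1\{|\omega|\le1/r\}\,e^{i\omega\cdot c}\sum_{j=0}^p\frac{(i\omega\cdot(x-c))^j}{j!}.$$
These functions span a space $V$ of dimension $O(1)$. Taylor's theorem gives, pointwise in $\omega$,
$$|\Phi(x)-P_x|\lesssim\min\{1,r|\omega|\}^{p+1},\qquad|\nabla_x(\Phi(x)-P_x)|\lesssim|\omega|\min\{1,r|\omega|\}^p.$$
Square these bounds and integrate them against $S(\omega)\lesssim(1+|\omega|)^{-2\nu-d}$. ∎

## Appendix C: Proofs from Section 3

We prove the four parts of Proposition 2 in turn. In (a) and (c) we may assume $R\le1$, since otherwise only $O(1)$ cells meet $\mathcal X$.

**Part (a).** Let $Q$ be an $R$-cell that meets $\mathcal X$, with center $c$. Let $E_Q$ be the set of functions that have a candidate in $Q$. Put
$$h_Q=10w\sum_{j\ge0:\ 2^jR\le2\sqrt d}2^{j\kappa}\varphi_{c,2^jR}.$$
There are $O(\beta)$ terms. By (5) and $\kappa\le\nu$, each has norm $\lesssim w/R^\nu=\beta^{-3}$. Hence $\|h_Q\|_H\le1/\beta$.

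Let $a\in Q$ be a candidate for $f$. Every bump in the sum equals $1$ at $a$. If $x\in G$ and $2^{j+1}R\le|x-c|<2^{j+2}R$ for some $j\ge0$, then
$$h_Q(a)-h_Q(x)\ge10w2^{j\kappa}>w\big(1+2^{(j+3)\kappa}\big)\ge f(x)-f(a).$$
So every maximizer of $f+h_Q$ on $G$ lies within $2R$ of $c$. A given function therefore belongs to $O(1)$ of the sets $E_Q+h_Q$, and Lemma 6 applies.

**Part (b).** If $\ell\le100R$, then $w/\ell^\nu\gtrsim\beta^{-3}$ and (a) suffices. If $\ell\ge2\sqrt d$, there are no pairs at the required distance. Assume that $100R<\ell<2\sqrt d$.

For $R$-cells $Q,Q'$ with centers $c,c'$, let $E_{Q,Q'}$ be the set of functions that have candidates $a\in Q$ and $b\in Q'$ with $\ell/2<|a-b|\le\ell$. If this set is nonempty, then $0.49\ell\le|c-c'|\le1.01\ell$. Define
$$h=10w(\varphi_{c,R}+\varphi_{c',R})+10w\sum_{j\ge1:\ 2^j\ell\le2\sqrt d}2^{j\kappa}\varphi_{c,2^j\ell},\qquad h_\tau=h+\tau\varphi_{c,\ell/8},$$
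where $\tau$ ranges over the positive multiples of $10w$ that are at most $\ell^\nu/\beta^2$. Since $\ell^\nu\ge\beta^3w$, there are at least $\ell^\nu/(20\beta^2w)$ such values. As in (a), $\|h_\tau\|_H\lesssim\beta^{-2}$.

Let $f\in E_{Q,Q'}$, with candidates $a$ and $b$. Then $|f(a)-f(b)|\le2w$ and $h(a)=h(b)=\max h$. We claim that every $x\in G$ at distance at least $2R$ from both centers satisfies
$$(f+h)(x)<\min\{(f+h)(a),(f+h)(b)\}.\tag{7}$$
If $|x-c|<4\ell$, then $f(x)$ exceeds each of $f(a)$ and $f(b)$ by at most $7w$, while $h(x)\le\max h-10w$. If $2^{j+1}\ell\le|x-c|<2^{j+2}\ell$ with $j\ge1$, the excess is at most $9w2^{j\kappa}$, while $h(x)\le\max h-10w2^{j\kappa}$. This proves (7).

Let $B$ be the ball of radius $\ell/4$ about $c$. It contains the ball of radius $2R$ about $c$ and is disjoint from the one about $c'$. The bump $\varphi_{c,\ell/8}$ equals $1$ at $a$ and vanishes outside $B$. By (7) and the definition of a candidate:

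- On $G\cap B$, the maximum of $f+h_\tau$ is attained only within $2R$ of $c$. It exceeds $(f+h)(a)+\tau$ by between $0$ and $2w$.
- On $G\setminus B$, the maximum is attained only within $2R$ of $c'$. It exceeds $(f+h)(b)$ by between $0$ and $2w$.

The first maximum minus the second thus lies in $[\tau-4w,\tau+4w]$, and in particular it is positive. So the function $f+h_\tau$ determines $Q$ up to $O(1)$ choices. Given $Q$, it determines $Q'$ up to $O(1)$ choices and $\tau$ uniquely. Lemma 6, applied to the triples $(Q,Q',\tau)$, gives
$$\sum_{Q,Q'}\mathbb P(f\in E_{Q,Q'})\lesssim\beta^2w/\ell^\nu.$$

**Part (c).** For an $R$-cell $Q$ with center $c$, take $h_Q=k(\cdot-c)/\beta$, which has norm $1/\beta$. If $a\in Q$ is a candidate and $x\in G$ has $|x-c|\ge\beta^2R$, then
$$h_Q(a)-h_Q(x)\ge\frac{C^{-1}|x-c|^2-CR^2}{\beta}>R^2+R|x-a|\ge f(x)-f(a).$$
So every maximizer of $f+h_Q$ lies within $\beta^2R$ of $c$. Lemma 6 applies with $B=O(\beta^{2d})$.

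**Part (d).** We may assume $L\le2\sqrt d$. The maximizer on $G$ is almost surely unique. For $a\in G$, put
$$\zeta_a(f)=\min_{x\in G:\ |x-a|>L/4}\frac{f(a)-f(x)}{1-k(x-a)}.$$
Let $\delta=Cw/L^2$, and let $E_a$ be the set of functions with unique maximizer $a$ and $\zeta_a\le\delta$. For large $C$, the event in (d) lies in $\bigcup_aE_a$ up to a null set.

Adding $\tau k(\cdot-a)$ with $\tau\ge0$ keeps $a$ the unique maximizer and increases $\zeta_a$ by exactly $\tau$. Hence the sets $E_a+2j\delta\,k(\cdot-a)$, for $a\in G$ and integers $0\le j\le1/(2\beta\delta)$, are disjoint. Lemma 6 gives $\sum_a\mathbb P(f\in E_a)\le12\beta\delta$. ∎

## Appendix D: Proof of Theorem 3

### D.1 Reduction to counting rounds

For odd $t$, let $w_t=\beta\sigma_t(a_t,b_t)\le2\beta$. Call $t$ *good* if the following hold.

1. $|(f_t-\widehat f_t)(x)-(f_t-\widehat f_t)(a_t)|\le\beta\sigma_t(a_t,x)$ for all $x\in G$.
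2. $\max_{\mathcal X}f_t\le\max_Gf_t+1/N$.
3. For all $x,x'\in G$ and all rounds $t'\in[t-N,t]$,
$$|(f_t-f_{t'})(x)-(f_t-f_{t'})(x')|\le\beta^3|x-x'|^\kappa\big((t-t')/N\big)^{\bar\mu}.$$

By Gaussian tail bounds and Appendix B, each odd $t$ is good except with negligible probability.

Let $t$ be good. By (3) and the first condition, every $x\in G$ satisfies
$$f_t(x)-f_t(a_t)\le\widehat f_t(b_t)-\widehat f_t(a_t)+2w_t\le2w_t.$$
Also $\widehat f_t(b_t)+2w_t\ge\widehat f_t(a_t)$, so $f_t(a_t)-f_t(b_t)\le3w_t$. Hence
$$f_t(x)\le f_t(a)+5w_t\qquad\text{for all }x\in G,\ a\in\{a_t,b_t\}.\tag{8}$$

The regret in rounds $t$ and $t+1$ together is therefore at most $10w_t+2/N+2\sup_{\mathcal X}|f_{t+1}-f_t|$. The last term has mean $\lessapprox N^{-1/2}\le N^{-\theta}$. By Cauchy–Schwarz, the pairs of rounds that are not good contribute $O(T/N)$ in total. Those with $w_t\le\beta^3N^{-\theta}$ contribute $\lessapprox TN^{-\theta}$.

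Each remaining round has a *type* $(L,w)$, the pair of powers of two with $L/2<|a_t-b_t|\le L$ and $w/2<w_t\le w$. There are $O(\beta^2)$ types. Fix one, and let $n$ be the number of good rounds of this type. It suffices to show that
$$w\,\mathbb E[n]\lessapprox TN^{-\theta}.\tag{9}$$

### D.2 The number of rounds in a window

We will choose $r,u\le1$ such that
$$e(r)+L^\kappa u^\mu\le2w/\beta^5,\qquad\text{where }e(r)=\begin{cases}r^\nu&\nu\le2,\\ r^{\nu-1}\min\{r,L\}&\nu>2.\end{cases}\tag{10}$$
For the squared exponential kernel we use $\nu=\mu+2$ in the rest of this appendix. This is allowed by Lemma 7 and does not change $m$.

Divide the axis of rescaled time $t/N$ into *windows* of length $u$. At most $2T/(Nu)$ windows contain a round. If $t_0$ is the first round of a window and $t$ is a good round of our type in it, then (8) and the third condition give
$$f_{t_0}(x)\le f_{t_0}(a)+5w+\beta^3u^{\bar\mu}|x-a|^\kappa\qquad\text{for all }x\in G,\ a\in\{a_t,b_t\}.\tag{11}$$

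**Lemma 8.** *Assume (10). If the points $a_t,b_t$ from the good rounds of type $(L,w)$ in a window lie in $M$ different $r$-cells, then the number of these rounds is $\lessapprox M/w^2$.*

*Proof.* Posterior variances depend only on the actions, so we treat the actions as fixed. Let the rounds be $t_1<\dots<t_p$, where $1\le p\le N+1$. Put $\sigma=w/(2\beta)\le2$ and
$$D_i=f_{t_i}(a_{t_i})-f_{t_i}(b_{t_i}),\qquad D_i'=f_{t_i}(a_{t_i})-f_{t_i+1}(b_{t_i}).$$
The standard deviation of $D_i-D_i'$ is $\lesssim\sqrt{\beta/N}$. This is at most $\sigma/\beta$, because $w\ge\beta^3N^{-1/2}$.

Let $V$ be the sum of the subspaces that Lemma 7 provides for the $M$ cells, and let $V'$ be the temporal subspace for the window. Then $W=V\otimes V'$ has dimension $O(M)$. Since $D_i=(\Phi(a_{t_i})-\Phi(b_{t_i}))\otimes\Psi(t_i/N)$,
$$\operatorname{dist}(D_i,W)\lesssim e(r)+\sqrt\beta\,L^\kappa u^\mu.$$
Here we use the second bound of Lemma 7 when $\nu>2$ and $|a_{t_i}-b_{t_i}|\le r$, and the first bound otherwise. By (10), $\operatorname{dist}(D_i',W)\le2\sigma/\beta$.

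The difference $y_{t_i}-y_{t_i+1}$ equals $D_i'$ plus independent noise of variance $2\lambda^2$. Given all observations before round $t_i$, the standard deviation of $D_i'$ is at least $\sigma-\sigma/\beta\ge\sigma/2$. It is no smaller given only the earlier differences. If $K$ is the covariance matrix of $(D_i')$, the chain rule for Gaussian determinants gives
$$\log\det\Big(I+\frac K{2\lambda^2}\Big)\ge p\log\Big(1+\frac{\sigma^2}{8\lambda^2}\Big)\gtrsim p\sigma^2.$$

Projecting onto $W$ and its orthogonal complement writes $K=K_1+K_2$, with both terms positive semidefinite. The matrix $K_1$ has rank $O(M)$ and trace at most $4p$, and $K_2$ has trace at most $4p\sigma^2/\beta^2$. Using $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$, we obtain
$$p\sigma^2\lesssim M\beta+p\sigma^2/\beta^2.$$
For large $N$, the last term can be absorbed into the left side. ∎

### D.3 Conclusion of the proof

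**The case $\nu\le2$.** Here $m=\bar\mu$ and $\alpha=\nu/\kappa$. Set
$$R=(5\beta^3w)^{1/\nu},\qquad\ell=\max\{L,R\},\qquad r^\nu=\frac w{\beta^{10}},\qquad u^m=\frac w{\beta^{10}\ell^\kappa}.$$
Since $w\le4\beta$ and $w/\ell^\kappa\le w^{1-\kappa/\nu}$, we have $r,u\le1$. Condition (10) holds because $\mu\ge m$.

We apply Proposition 2(b) if $\ell=L$, and Proposition 2(a) otherwise, in which case $w/\ell^\nu\asymp\beta^{-3}$. This gives two bounds.

First, in a good round of our type, $a_t$ and $b_t$ are $(5w,\ell)$-candidates for $f_t$ by (8). So $\mathbb E[n]\lessapprox Tw/\ell^\nu$.

Second, by (11) they are $(5w,\ell)$-candidates for $f_{t_0}$. Each $R$-cell meets $\lessapprox1$ of the $r$-cells, so $\mathbb E[M]\lessapprox w/\ell^\nu$ in every window. Lemma 8 then gives $\mathbb E[n]\lessapprox(Tw/\ell^\nu)/(Nuw^2)$.

Combining the two bounds and using $\min\{1,y\}\le y^\theta$,
$$\frac{w\,\mathbb E[n]}T\lessapprox\frac{w^2}{\ell^\nu}\left(\frac{(\ell^\kappa/w)^{1/m}}{Nw^2}\right)^{\theta}=N^{-\theta}\Big(\frac w{\ell^\nu}\Big)^{1-\theta/(\alpha m)}.$$
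The equality uses $2\theta+\theta/m=1+\theta/(\alpha m)$, which is (2). Since $w\le\ell^\nu$ and $\theta\le1/2\le\alpha m$, this proves (9).

**The case $\nu>2$.** Let $\rho=N^{-\theta}$, so that $N\rho^{2+1/(2m)}=1$, and let $g=\sqrt\rho$.

If $w\le gL$, then (8) and Proposition 2(d) give $w\,\mathbb E[n]\lessapprox Tw^2/L^2\le T\rho$.

If $w>gL$, set
$$r_0=\max\{g^{1/(\nu-1)},w^{1/\nu}\},\qquad r=r_0/\beta^{10},\qquad R=\beta^3r_0,\qquad u=g^{1/m}/\beta^{10}.$$
Whichever term attains the maximum, $e(r)\le w/\beta^{10}$. Also $Lu^\mu\le Lg/\beta^5$, because $\mu\ge m$ and $\mu\ge1/2$. So (10) holds.

We have $5w\le R^2$. Since $\bar\mu/m\ge1/(\nu-1)$, we also have $\beta^3u^{\bar\mu}\le R$. By (11), the points $a_t$ and $b_t$ are $(R^2,R)$-candidates for $f_{t_0}$. Proposition 2(c) gives $\mathbb E[M]\lessapprox1$ in every window. By Lemma 8 and $w\ge\rho$,
$$w\,\mathbb E[n]\lessapprox\frac T{Nuw}\lessapprox\frac T{N\rho^{1+1/(2m)}}=T\rho.$$
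This proves (9) and the theorem. ∎

## Appendix E: Proofs from Section 5

Fix a policy. The horizon contains at least $T/(6N)$ disjoint blocks of length $3$ in rescaled time. It suffices to show, for every $\eta>0$ and large $N$, that each block has expected regret at least $N^{1-\theta-\eta}$. Constant and logarithmic factors can be absorbed into $\eta$.

By stationarity we may translate time so that the block is $J=\{t:0<t/N\le3\}$, with the observations from outside the block still available. Let $I=\{t:1<t/N\le2\}$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(0,3)$ and equal to $1$ on $[1,2]$.

From now on, $t$ is uniform on $I$ and independent of everything else. By *the data* we mean $t$ together with the actions and observations from all $T$ rounds.

### E.1 From posterior uncertainty to regret

For a fixed vector $v$, let $Y_\pm=f_t(x_t\pm v)-f_t(x_t)$. Let $\sigma_\pm$ be their standard deviations given the data.

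**Lemma 9.** *Let $p,\sigma>0$ and $U\ge0$. Suppose that, with probability at least $p$,*
$$x_t\pm v\in\mathcal X,\qquad\sigma_\pm\ge\sigma,\qquad Y_++Y_-\ge-2U\sigma.$$
*Then $\mathbb E\,\Delta_t(x_t)\ge c_p\,\sigma e^{-U^2}$, where $c_p>0$ depends only on $p$.*

*Proof.* For one of the signs, say $+$, the events $A=\{x_t+v\in\mathcal X,\ \sigma_+\ge\sigma\}$ and $\{Y_+\ge-U\sigma\}$ hold together with probability at least $p/2$. The event $A$ is determined by the data. So, with probability at least $p/4$, $A$ holds and $\mathbb P(Y_+\ge-U\sigma\mid\text{data})\ge p/4$.

Let $Z$ be standard normal, and define $z_p$ by $\mathbb P(Z\ge z_p)=p/4$. Since $Y_+$ is conditionally normal, on this event
$$\mathbb P(Y_+\ge\sigma\mid\text{data})\ge\mathbb P(Z\ge z_p+U+1)\ge c_p'\,e^{-U^2}.$$
Finally, $\Delta_t(x_t)\ge Y_+$ on $A$, and $\Delta_t\ge0$ always. ∎

### E.2 The case $\nu\le2$

Let $0<\eta\le1/10$, $w=N^{-\theta-\eta}$ and $r=w^{1/\nu}$. We may assume that $\mathbb E\,\Delta_t(x_t)\le w/\beta$, since otherwise there is nothing to prove.

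By the support theorem, with some probability $p_0>0$ the maximum of $f_t$ on $\mathcal X$ exceeds all its values on $\mathcal X\setminus[1/4,3/4]^d$ by at least $1$. Hence, with probability at least $p_0-o(1)$,
$$\Delta_t(x_t)\le w\qquad\text{and}\qquad x_t\in[1/4,3/4]^d.\tag{12}$$

We show that $x_t$ is then likely to lie in a cell that has been sampled only lightly, and that $f_t$ is likely to be flat there. Call an $r$-cell *heavy* if more than $w^{-2}$ of the actions in $J$ lie within $3r$ of its center.

**Lemma 10.** *The probability that (12) holds and $x_t$ lies in a heavy cell is $o(1)$.*

*Proof.* If $\nu\le1$, then $w^{-2}>|J|$ and there are no heavy cells. Let $\nu>1$ and $d\ge2$. For an $r$-cell $Q$ with center $c$ and a round $i$, put
$$\nabla_Q(i)=\big(f_i(c+re_j)-f_i(c)\big)_{j=1,2}.$$
Let $E_Q(i)$ be the event that $|\nabla_Q(i)|\le\beta^3w$ and $Q$ contains a point $x\in\mathcal X$ with $\Delta_i(x)\le w$.

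Under (12), $f_t(x_t\pm re_j)-f_t(x_t)\le w$. If (6) holds for $f_t$, this gives $|f_t(x_t+re_j)-f_t(x_t)|\le(\beta^2+1)w$. A second use of (6) moves the base point to the center of the cell. So $E_Q(t)$ holds for the cell containing $x_t$. Writing $n_Q=\sum_{i\in I}\mathbf 1_{E_Q(i)}$, it remains to show that $\mathbb E\sum_{Q\text{ heavy}}n_Q=o(N)$.

Proposition 2(a) gives $\sum_Q\mathbb P(E_Q(i))\lessapprox1$ for each $i$. Let $i'\ne i$ and $s=|i-i'|/N$. Then $f_{i'}=q(s)f_i+\sqrt{1-q(s)^2}\,f'$, where $f'$ is an independent copy of $f_i$. As $\nu>1$, the mean-square gradient of $f'$ exists and has nondegenerate covariance. So, given $f_i$, the covariance of $\nabla_Q(i')$ is at least a constant times $r^2s^{2m}$ times the identity. Therefore
$$\mathbb P(E_Q(i')\mid f_i)\lessapprox\min\Big\{1,\frac{(w/r)^2}{s^{2m}}\Big\}\le\frac{(w/r)^{1/m}}s=\frac{w^{1/\theta-2}}s,$$
where we used $2m\ge1$ and (2).

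Sum over $Q$, $i$ and $i'$. The terms with $i=i'$ are absorbed because $Nw^{1/\theta-2}\ge1$, and we obtain
$$\mathbb E\sum_Qn_Q^2\lessapprox N^2w^{1/\theta-2}.$$
There are always $O(Nw^2)$ heavy cells. By Cauchy–Schwarz,
$$\mathbb E\sum_{Q\text{ heavy}}n_Q\lessapprox N\sqrt{Nw^{1/\theta}}=N^{1-\eta/(2\theta)}.\qquad∎$$

The uniform bound (6) is too weak for Lemma 9 when $\nu<2$, since $U$ enters exponentially. Near the maximum, a much better bound holds. Write $\delta^2f(x)=f(x+re_1)+f(x-re_1)-2f(x)$.

**Lemma 11.** *Let $\nu<2$. With probability $1-o(1)$, every $x\in\mathcal X$ with $\Delta_t(x)\le w$ satisfies $|\delta^2f_t(x)|\lesssim w\sqrt{\log\beta}$.*

*Proof.* Let $R=\beta^{2/(2-\nu)}r$. Split $f_t=f^{\rm lo}+f^{\rm hi}$ into independent parts carrying the frequencies $|\omega|\le1/R$ and $|\omega|>1/R$. The standard deviation of $\delta^2f^{\rm lo}(x)$ is $\lesssim r^2R^{\nu-2}=w/\beta^2$, and that of $f^{\rm hi}(x)$ is $\lesssim R^\nu$. So, except with negligible probability,
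$$\sup_{\mathcal X}|\delta^2f^{\rm lo}|\le w,\qquad\sup_{\mathcal X}|f^{\rm hi}|\le w':=\beta^2R^\nu.$$
Note that $w\le w'\lessapprox w$.

Let $\mathcal C$ be the set of $r$-cells containing a point of $\mathcal X$ at which $f^{\rm lo}$ is within $3w'$ of its maximum on $\mathcal X$. On the event above, $\mathcal C$ covers $\{\Delta_t\le w\}$, and each cell of $\mathcal C$ meets $\{\Delta_t\le5w'\}$. By Proposition 2(a) and Markov's inequality, $|\mathcal C|\le\beta^C$ with probability $1-o(1)$.

On a fixed $r$-cell, the field $\delta^2f^{\rm hi}$ has variance $\lesssim w^2$. Its increment between $x$ and $x'$ has variance at most a constant times
$$\int\min\{1,r|\omega|\}^4\,\big(|x-x'|\,|\omega|\big)^\kappa S(\omega)\,d\omega\lesssim w^2\big(|x-x'|/r\big)^\kappa.$$
By Dudley's bound and Borell–TIS, the supremum of its absolute value on the cell exceeds $Cw(1+y)$ with probability at most $2e^{-y^2}$. The set $\mathcal C$ is independent of $f^{\rm hi}$, so a union bound over $\mathcal C$ finishes the proof. ∎

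We now apply Lemma 9. Take $v=re_1$ if $\nu<2$, and $v=re_1/\beta^3$ if $\nu=2$. Writing $y^{(j)}$ for the coordinates of $y$, let
$$h(x,s)=w\,\chi(s)\,\psi\big((x-x_t)/r\big),\qquad\psi(y)=y^{(1)}\varphi(y).$$
By (5), $\|h\|\lesssim1$. If the cell of $x_t$ is not heavy, then $\sum_ih(x_i,i/N)^2\le4$. Also $|Y_\pm(h)|=w|v|/r$. So (4) gives $\sigma_\pm\ge\sigma:=cw|v|/r$ for a constant $c>0$.

If $\nu<2$, Lemma 11 allows $U=O(\sqrt{\log\beta})$. If $\nu=2$, then (6) at scale $|v|$ gives $|Y_++Y_-|\le\beta^2|v|^2\le\sigma$, so we may take $U=1$. By (12) and Lemma 10, the hypotheses of Lemma 9 hold with probability at least $p_0/2$. Hence $\mathbb E\,\Delta_t(x_t)\ge w\beta^{-C}$, as required.

### E.3 The case $\nu>2$

**A regular trajectory.** Fix a non-integer $m'\in(0,m)$, with $m'>1$ if $m>1$. Constants may now depend on $m'$.

A stationary Gaussian field with a finite spectral moment of order $2\gamma$ has locally $C^{\gamma'}$ paths for all $\gamma'<\gamma$. Thus $\nabla_x^2F$ is continuous, and $\nabla_xF$ is $C^{m'}$ jointly in $(x,s)$.

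Functions with smooth, compactly supported Fourier transforms belong to the RKHS of $F$. They approximate any smooth function on $\mathcal X\times[0,3]$, together with any finite number of its derivatives. So, by the support theorem, $F$ lies with positive probability in any given neighborhood of
$$-|x-z_0(s)|^2,\qquad z_0(s)=\big(\tfrac13+\tfrac s9,\tfrac12,\dots,\tfrac12\big).$$
Here the neighborhood is taken in the uniform norms of $F$, $\nabla_xF$ and $\nabla_x^2F$, and also of $\partial_s\nabla_xF$ if $m>1$.

For a small enough neighborhood, the eigenvalues of $\nabla_x^2F$ lie in $[-3,-1]$, and $F(\cdot,s)$ has a unique maximizer $z(s)\in[1/4,3/4]^d$. Consequently,
$$\Delta_i(x)\ge\tfrac12|x-z(i/N)|^2\qquad\text{for }i\in J.\tag{13}$$

The curve $z$ is $C^{m'}$. For $m'<1$, this follows from $|z(s)-z(s')|\le|\nabla_xF(z(s),s')-\nabla_xF(z(s),s)|$. For $m'>1$, it follows from the implicit function theorem, which also shows that $dz^{(1)}/ds\ge1/10$ when the neighborhood is small. We fix an event $A$ of probability $p_0>0$ on which all of this holds and $\|z\|_{C^{m'}}\le C$.

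Set
$$u=N^{-1/(4m'+1)},\qquad g=u^m,\qquad s_0=t/N.$$
We may assume that the expected regret on $J$ is at most $Ng^2/\beta$. Then, by Markov's inequality and (13), with probability at least $p_0-o(1)$ the event $A$ holds and
$$\sum_{i\in J}|x_i-z(i/N)|^2\le2Ng^2,\qquad|x_t-z(s_0)|\le2g.\tag{14}$$

**Test functions.** On $A$ we construct a function $h_t$ that has slope $g$ at the maximizer and nearly vanishes along the trajectory. It may depend on $F$, because (4) holds for all $h$ simultaneously.

*Suppose that $m=\mu$.* Fix a real function $\psi$ with a smooth, compactly supported Fourier transform, such that $\psi(0)=0$ and $\partial_1\psi(0)=1$. Let $P$ be the Taylor polynomial of $z$ at $s_0$ of degree $\lfloor m'\rfloor$. With $\varphi$ now the bump on $\mathbb R$, put
$$h_t(x,s)=g\,\varphi\big((s-s_0)/u\big)\,\psi\big(x-P(s)\big),\qquad v=ge_1.$$
The map $y\mapsto\psi(\cdot-y)$ is smooth into $H$, with bounded derivatives, and $P$ has bounded coefficients. The temporal form of (5) gives $\|h_t\|\lesssim gu^{-\mu}=1$. On the support of $h_t$,
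$$|\psi(x-P(s))|\lesssim|x-P(s)|\lesssim|x-z(s)|+u^{m'}.$$

*Suppose that $m=\nu-1<\mu$ and $d\ge2$.* Then $m>1$. Since $dz^{(1)}/ds\ge1/10$, we can write $z^{(2)}=\Gamma(z^{(1)})$, where $\Gamma$ has bounded $C^{m'}$ norm. The domain of $\Gamma$ contains a neighborhood of $z^{(1)}(s_0)$ of radius $1/10$. Let $P$ be the Taylor polynomial of $\Gamma$ at that point of degree $\lfloor m'\rfloor$, and put
$$h_t(x,s)=g\,\chi(s)\,\varphi_{z(s_0),u}(x)\,\big(x^{(2)}-P(x^{(1)})\big),\qquad v=ge_2.$$
The last factor is $u$ times a polynomial in $(x-z(s_0))/u$ with bounded coefficients. So (5) gives $\|h_t\|\lesssim gu^{1-\nu}=1$. As $\Gamma$ is Lipschitz, on the support of $h_t$,
$$|x^{(2)}-P(x^{(1)})|\lesssim|x^{(2)}-\Gamma(x^{(1)})|+u^{m'}\lesssim|x-z(s)|+u^{m'}.$$

**Conclusion.** In both cases $h_t$ vanishes outside the block, and for $i\in J$,
$$h_t(x_i,i/N)^2\lesssim g^2\big(|x_i-z(i/N)|^2+u^{2m'}\big).$$
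For a given $i$, the left side is nonzero for only $O(uN)$ values of $t$. In the first case this is because $|t-i|\le2uN$. In the second it is because $z(t/N)$ must lie within $2u$ of $x_i$, and $dz^{(1)}/ds\ge1/10$.

On $A$, the first bound in (14) therefore implies
$$\frac1{|I|}\sum_{t\in I}\sum_ih_t(x_i,i/N)^2\lesssim Nu\,g^2\big(g^2+u^{2m'}\big)\lesssim u^{2(m-m')}=o(1).$$
By Markov's inequality in $t$, with probability at least $p_0-o(1)$ we have $A$, (14) and $\sum_ih_t(x_i,i/N)^2\le1$.

On this event, $x_t$ and $x_t\pm v$ lie within $3g$ of $z(s_0)$, and hence in $\mathcal X$. It follows that $|Y_\pm(h_t)|\ge g^2/2$; in the second case we use $3g\le u$. So (4) gives $\sigma_\pm\gtrsim g^2$. The bound on the Hessian gives $Y_++Y_-\ge-3g^2$. Lemma 9 applies with $U=O(1)$ and yields
$$\mathbb E\,\Delta_t(x_t)\gtrsim g^2=N^{-2m/(4m'+1)}.$$
As $m'\uparrow m$, the exponent tends to $2m/(4m+1)=\theta$.

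The assumption $d\ge2$ was used only in Lemma 10 for $1<\nu\le2$, and in the second test function above. This proves Theorem 4, including its one-dimensional cases. Corollary 5 follows from Theorems 3 and 4, because in the model (1) we have $m=1/2$ and $1/\varepsilon\le N\le2/\varepsilon$ for small $\varepsilon$. ∎
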